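\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\title[A short proof of the chiral Gumbel rates]{\bf A short proof of the optimal $W_1$ and Berry--Esseen rates for the spectral radius of maximally non-Hermitian chiral Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F_n$ be the distribution function of the squared spectral radius of the complex chiral Gaussian ensemble with parameters $n,v$ and non-Hermiticity parameter $\tau=0$, normalized as by Chang, Jiang and Qi. Put $s_n=n(n+v)/(2n+v)$. Ma and Wang proved that, as $n\to\infty$, the $W_1$ distance and the uniform distance from $F_n$ to the Gumbel law are asymptotic to
$$\frac{(\log\log s_n)^2}{2\log s_n}\qquad\text{and}\qquad \frac{(\log\log s_n)^2}{2e\log s_n},$$
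respectively. We give a short elementary proof of both statements, with an error term $O(\log\log s_n/\log s_n)$ uniform in $v\ge0$. One argument covers every $v$. It uses no asymptotic expansion of Bessel functions, no Stirling formula and no central limit or moderate deviation theorem.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60B20, 60B10.

\section{Introduction}

Take integers $n\ge1$, $v\ge0$ and two $(n+v)\times n$ matrices $P,Q$ such that the real and imaginary parts of all their entries are independent $N(0,1/(4n))$ variables. Osborn \cite{Osborn} proposed the Dirac matrix
$$\mathcal D=\begin{pmatrix}0&\sqrt{1+\tau}\,P+\sqrt{1-\tau}\,Q\\ \sqrt{1+\tau}\,P^*-\sqrt{1-\tau}\,Q^*&0\end{pmatrix},\qquad 0\le\tau\le1,$$
as a model for quantum chromodynamics with a chemical potential. This paper concerns the maximally non-Hermitian case $\tau=0$. Write the nonzero eigenvalues of $\mathcal D$ as $\pm\zeta_1,\dots,\pm\zeta_n$ with ${\rm Re}\,\zeta_j>0$. By \cite{Osborn}, the vector $(\zeta_1,\dots,\zeta_n)$ has density
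\begin{equation}\label{density}
C\prod_{1\le j<k\le n}|z_j^2-z_k^2|^2\prod_{j=1}^n|z_j|^{2(v+1)}K_v(2n|z_j|^2),\qquad {\rm Re}\,z_j>0,
\end{equation}
where $K_v$ is the modified Bessel function of the second kind. We work only with \eqref{density}, so $v$ may be any nonnegative real number, and it may depend on $n$.

Gumbel fluctuations of a spectral radius were found by Rider \cite{Rider} for the complex Ginibre ensemble and by Chafa\"{\i} and P\'ech\'e \cite{CP} for a class of radial Coulomb gases. For the ensemble \eqref{density}, put
$$s_n=\frac{n(n+v)}{2n+v},\qquad M_n=\frac{2n\max_{1\le i\le n}|\zeta_i|^2-2\sqrt{n(n+v)}}{\sqrt{2n+v}},$$
and
$$X_n=\sqrt{\log s_n}\,\big(M_n-a(s_n)\big),\qquad a(y)=\sqrt{\log y}-\frac{\log(\sqrt{2\pi}\log y)}{\sqrt{\log y}}.$$
Chang, Jiang and Qi \cite{CJQ} showed that the distribution function $F_n$ of $X_n$ tends to $\Lambda(x)=e^{-e^{-x}}$. Adapting the work of Ma and Meng \cite{MMgin} on the Ginibre ensemble, Ma and Wang \cite{MW} then determined the exact speed of this convergence, in the uniform distance and in the Wasserstein distance, which on the line is (see \cite{Vallender})
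\begin{equation}\label{w1}
W_1(\mathcal L(X_n),\Lambda)=\int_{\mathbb R}|F_n(x)-\Lambda(x)|\,dx .
\end{equation}

The proof in \cite{MW} writes $M_n$ as a maximum of $n$ independent variables, estimates their tails in several ranges of the index and of the threshold, and sums the estimates. For bounded $v$ it relies on Cram\'er's moderate deviation theorem and a non-uniform Berry--Esseen inequality. For $v\to\infty$ it needs a second analysis, based on the large-order expansion of $K_v$. In their study of the rightmost eigenvalue, Ma and Meng \cite[Remark 3.1]{MMchiral} outline another route to the uniform distance, through Fredholm determinants and Laplace's method. Their kernel estimates also treat two regimes of $v$ with two Bessel expansions. Exact rates for products of square Ginibre matrices and for fixed radial potentials are obtained in \cite{MMprod} and \cite{MMgas}.

Our purpose is to give a short proof of the two theorems of \cite{MW}. It yields them in the following form, which includes an error term.

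\begin{thm}\label{main}
Suppose that $(\zeta_1,\dots,\zeta_n)$ has density \eqref{density}. As $n\to\infty$, uniformly in $v\ge0$,
$$\frac{\log s_n}{(\log\log s_n)^2}\,W_1(\mathcal L(X_n),\Lambda)=\frac12+O\Big(\frac1{\log\log s_n}\Big).$$
\end{thm}

The same estimate gives the Berry--Esseen bound.

\begin{thm}\label{main2}
Suppose that $(\zeta_1,\dots,\zeta_n)$ has density \eqref{density}. As $n\to\infty$, uniformly in $v\ge0$,
$$\frac{\log s_n}{(\log\log s_n)^2}\,\sup_{x\in\mathbb R}|F_n(x)-e^{-e^{-x}}|=\frac1{2e}+O\Big(\frac1{\log\log s_n}\Big).$$
\end{thm}

Two observations make the proof short. First, we add the densities $g_1,\dots,g_n$ of the independent variables before integrating them. The Bessel function cancels in $g_j/g_n$, so the sum is $g_n$ times an explicit, nearly geometric series, and only one density has to be estimated. Second, we estimate $g_n$ through its logarithmic derivative. Jensen's inequality gives bounds on $g_n'/g_n$ in which $n$ and $v$ occur only through $s_n$; see \eqref{score}. This removes the distinction between small and large $v$. The constant of integration is then determined by $\int g_n=1$.

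\begin{rmk}
Several ingredients are borrowed. The reduction to independent variables (Lemma \ref{product}) is Kostlan's idea \cite{Kostlan}, carried out for this model in \cite{CJQ}. The inequalities of Lemma \ref{bessel} are known, also in sharper forms; see \cite{Baricz, Segura, YT}. The geometric behavior of the series in Lemma \ref{gap} appears in \cite[Lemma 2.1]{MMchiral}, where it is derived by truncation and Stirling's formula. A two-sided bound like \eqref{ck} is applied to Laplace approximations in \cite[(3.4)]{MMgas}; here it is applied to exact ratios. The division of the line into three parts follows \cite{MMgin, MW}, with a different left cut point, and the final Taylor expansion is the classical one for normal extremes \cite[Section 2.4]{LLR}. All of these steps are proved below. The only facts quoted are \eqref{w1} and the two integrals \eqref{classical}.
\end{rmk}

Section \ref{sec2} computes the distribution function of $M_n$ at high levels. Sections \ref{sec3} and \ref{sec4} deduce Theorems \ref{main} and \ref{main2}.

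Throughout, $\varphi(t)=e^{-t^2/2}/\sqrt{2\pi}$ and
$$s=s_n,\qquad N=2n+v,\qquad \kappa=2\sqrt s,\qquad L=\log s,\qquad \ell=\log(\sqrt{2\pi}L).$$
These quantities satisfy
\begin{equation}\label{ident}
\frac1s=\frac1n+\frac1{n+v},\qquad \frac n2\le s\le n,\qquad N\kappa^2=4n(n+v)=N^2-v^2 .
\end{equation}
We assume that $n$ exceeds a sufficiently large absolute constant; in particular $6\le L\le\kappa/2$ and $4\ell\le L$. The notation $A=O(B)$ means $|A|\le cB$ with an absolute constant $c$. Thus every estimate is uniform in $v$, and in $t$ or $x$ within the stated range.

\section{Preliminaries}\label{sec2}

We use two classical formulas \cite[10.32.9 and 10.43.19]{NIST}: for $v\ge0$, $y>0$ and $j\ge1$,
\begin{equation}\label{classical}
\begin{gathered}
K_v(y)=\frac12\int_{\mathbb R}e^{vu-y\cosh u}\,du,\\
Z_j:=\int_0^\infty y^{2j+v-1}K_v(y)\,dy=2^{2j+v-2}\,\Gamma(j)\Gamma(j+v).
\end{gathered}
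\end{equation}
Define probability densities $g_1,\dots,g_n$ on $\mathbb R$ by $g_j(t)=0$ for $t\le-\kappa$ and
\begin{equation}\label{gj}
g_j(t)=\frac{\sqrt N}{Z_j}\,y^{2j+v-1}K_v(y),\qquad y=\sqrt N(\kappa+t),\quad t>-\kappa .
\end{equation}

\begin{lem}\label{product}
For every $t\in\mathbb R$,
$$\mathbb P(M_n\le t)=\prod_{j=1}^n\big(1-p_j(t)\big),\qquad\text{where } p_j(t)=\int_t^\infty g_j(u)\,du .$$
\end{lem}

\begin{proof}
Both sides vanish for $t\le-\kappa$. Otherwise put $b=\sqrt N(\kappa+t)$. Then $M_n\le t$ means that every $\zeta_i$ lies in the half-disc $H=\{{\rm Re}\,z>0,\ 2n|z|^2\le b\}$. Insert the Vandermonde expansion
$$\prod_{j<k}(z_k^2-z_j^2)=\sum_{\sigma\in S_n}{\rm sgn}(\sigma)\prod_{i=1}^nz_i^{2\sigma(i)-2}$$
into \eqref{density} and integrate over $H^n$. Distinct even powers of $z$ are orthogonal on $H$ for any radial weight, so the cross terms vanish and
$$\mathbb P(M_n\le t)=C\,n!\prod_{j=1}^n\int_H|z|^{4j+2v-2}K_v(2n|z|^2)\,d^2z=C'\prod_{j=1}^n\int_0^by^{2j+v-1}K_v(y)\,dy,$$
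with $C'$ independent of $b$. Letting $b\to\infty$ gives $C'=\prod_jZ_j^{-1}$.
\end{proof}

The next lemma is the only estimate on $K_v$ that we need.

\begin{lem}\label{bessel}
Let $v\ge0$, $y>0$ and $r=\sqrt{y^2+v^2}$. Then $h=-yK_v'(y)/K_v(y)$ satisfies
$$r\le h\le r+1 .$$
\end{lem}

\begin{proof}
Let $U$ have density proportional to $e^{vu-y\cosh u}$ and put $S=y\sinh U$. Differentiating the first formula in \eqref{classical} gives
$$h=\mathbb E[y\cosh U]=\mathbb E\sqrt{y^2+S^2}.$$
Integration by parts gives $\mathbb E[(S-v)\psi(U)]=\mathbb E\psi'(U)$ for $\psi(u)=1$ and for $\psi(u)=y\sinh u$. Hence $\mathbb ES=v$ and $\mathbb ES^2=v^2+h$. Now $\sqrt{y^2+S^2}$ is a convex function of $S$ and a concave function of $S^2$, so Jensen's inequality yields
$$r\le h\le\sqrt{r^2+h}.$$
The second inequality implies $h-r\le h/(h+r)\le1$.
\end{proof}

We deduce that $g_n$ is close to the standard normal density.

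\begin{lem}\label{local}
We have
$$g_n(t)=\begin{cases}\varphi(t)\big(1+O(L^{-1})\big),&|t|\le L,\\[2pt] O(s^{-2}e^{-|t|}),&|t|\ge L.\end{cases}$$
\end{lem}

\begin{proof}
For $t>-\kappa$ let $\omega(t)=-g_n'(t)/g_n(t)$, and evaluate $h$ and $r$ at $y=\sqrt N(\kappa+t)$. By \eqref{gj} and \eqref{ident},
$$(\kappa+t)\,\omega(t)=h-N+1,\qquad r=\sqrt{N(\kappa+t)^2+v^2}=\sqrt{N(N+2\kappa t+t^2)} .$$
The first expression for $r$ shows that it is convex in $t$. At $t=0$ it has value $N$ and slope $\kappa$, so $r\ge N+\kappa t$. The second expression and the inequality of arithmetic and geometric means give $r\le N+\kappa t+t^2/2$. Therefore, by Lemma \ref{bessel},
\begin{equation}\label{score}
\frac{\kappa t}{\kappa+t}\le\omega(t)\le\frac{\kappa t+t^2/2+2}{\kappa+t},\qquad t>-\kappa .
\end{equation}
In other words, $-t^2\le(\kappa+t)(\omega(t)-t)\le2-t^2/2$.

For $|t|\le L$ this gives $\omega(t)=t+O(L^2/\kappa)$. Since $L^3/\kappa=O(L^{-1})$, integration yields
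$$g_n(t)=g_n(0)\,e^{-t^2/2}\big(1+O(L^{-1})\big),\qquad|t|\le L .$$
The bounds \eqref{score} also show that $\omega\ge1$ on $[2,\infty)$ and $\omega\le-1$ on $(-\kappa,-2]$. As $e^{L-L^2/2}\le e^{-2L}=s^{-2}$, it follows that
$$g_n(t)\le\max\{g_n(L),g_n(-L)\}\,e^{L-|t|}=O\big(g_n(0)s^{-2}e^{-|t|}\big),\qquad|t|\ge L .$$
Integrating the last two displays, we find $1=\int g_n=\sqrt{2\pi}\,g_n(0)(1+O(L^{-1}))$. This determines $g_n(0)$ and proves the lemma.
\end{proof}

It remains to pass from $g_n$ to the maximum.

\begin{lem}\label{gap}
Let $G(t)=\sqrt s\,\varphi(t)/t^2$. For all $t\ge\sqrt L/2$,
$$-\log\mathbb P(M_n\le t)=G(t)\big(1+O(L^{-1})\big)+O(s^{-1}e^{-t}).$$
\end{lem}

\begin{proof}
Put $\rho=g_1+\dots+g_n$ and $q=\kappa^2/(\kappa+t)^2=4n(n+v)/y^2\in(0,1)$, with $y$ as in \eqref{gj}. By \eqref{classical}, $g_j(t)/g_{j+1}(t)=4j(j+v)/y^2$. Hence, for $0\le k<n$,
$$g_{n-k}(t)=c_kq^kg_n(t),\qquad c_k=\prod_{i=1}^k\Big(1-\frac in\Big)\Big(1-\frac i{n+v}\Big).$$
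In particular $g_j(t)\le g_n(t)$ for all $j\le n$. With $c_k=0$ for $k\ge n$, we have
\begin{equation}\label{ck}
1-\frac{k(k+1)}{2s}\le c_k\le1\qquad\text{for all }k\ge0 .
\end{equation}
Indeed, for $k<n$ use \eqref{ident} and $\prod(1-a_i)\ge1-\sum a_i$, valid for $a_i\in[0,1]$. For $k\ge n$ the left side is nonpositive, because $s\le n$. Multiplying \eqref{ck} by $q^k$ and summing over $k\ge0$ gives
\begin{equation}\label{geom}
\frac1{1-q}\Big(1-\frac q{s(1-q)^2}\Big)\le\frac{\rho(t)}{g_n(t)}\le\frac1{1-q}.
\end{equation}

We compare $\rho(t)$ with $-G'(t)=\sqrt s\,\varphi(t)\,t^{-1}(1+2t^{-2})$. If $\sqrt L/2\le t\le L$, then $1-q=ts^{-1/2}(1+O(L/\kappa))$ and $t^{-2}\le4/L$. So \eqref{geom} and Lemma \ref{local} give
$$\rho(t)=\frac{\sqrt s\,\varphi(t)}t\big(1+O(L^{-1})\big)=-G'(t)\big(1+O(L^{-1})\big).$$
If $t\ge L$, then $\rho(t)\le ng_n(t)=O(s^{-1}e^{-t})$ by Lemma \ref{local}. In this range $-G'(t)=O(s^{-1}e^{-t})$ as well, since $t^2/2\ge t+2L$. Thus
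$$|\rho(t)+G'(t)|=O\big(-L^{-1}G'(t)+s^{-1}e^{-t}\big)\qquad\text{for all }t\ge\sqrt L/2,$$
and integration over $[t,\infty)$ yields
$$\sum_{j=1}^np_j(t)=G(t)\big(1+O(L^{-1})\big)+O(s^{-1}e^{-t}).$$
Finally, Lemma \ref{local} gives $p_j(t)\le p_n(t)=O(e^{-L/8})=O(L^{-1})$. Hence $-\log(1-p_j(t))=p_j(t)(1+O(L^{-1}))$, and Lemma \ref{product} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec3}

For an interval $J$ write $\|f\|_J=\sup_J|f|+\int_J|f|$. Set
$$\delta=\frac{\ell^2}{2L},\qquad R=F_n-\Lambda-\delta\Lambda' .$$
Both theorems will follow from the estimate
\begin{equation}\label{key}
\|R\|_{\mathbb R}=O(\ell/L).
\end{equation}
To prove it, we bound separately
$${\rm I}=\|R\|_{(-\infty,-\ell]},\qquad{\rm II}=\|R\|_{[-\ell,\ell]},\qquad{\rm III}=\|R\|_{[\ell,\infty)} .$$

Since $X_n=\sqrt L\,M_n-L+\ell$, we have $F_n(x)=\mathbb P(M_n\le t_x)$ with $t_x=\sqrt L+(x-\ell)/\sqrt L$. Expanding the square gives $\sqrt s\,\varphi(t_x)=Le^{-x-(x-\ell)^2/(2L)}$. For $x\ge-\ell$ we have $t_x\ge\sqrt L/2$, so Lemma \ref{gap} reads
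\begin{equation}\label{logF}
-\log F_n(x)=e^{-x}\,\frac{e^{-(x-\ell)^2/(2L)}}{\big(1+(x-\ell)/L\big)^2}\big(1+O(L^{-1})\big)+O(s^{-1}e^{-t_x}).
\end{equation}
We shall also use $e^{-\ell}=(\sqrt{2\pi}L)^{-1}$ and the bounds
\begin{equation}\label{gumbel}
\Lambda(x)\le e^x,\qquad1-\Lambda(x)\le e^{-x},\qquad\Lambda'(x)+|\Lambda''(x)|=O(e^{-|x|}).
\end{equation}
These hold on $\mathbb R$, because $\Lambda=e^{-w}$, $\Lambda'=we^{-w}$ and $\Lambda''=(w^2-w)e^{-w}$ with $w=e^{-x}$.

\subsection{Estimate on {\rm I}}
By \eqref{logF}, $-\log F_n(-\ell)=\sqrt{2\pi}L(1+O(\ell^2/L))\ge2L$. Hence $F_n\le s^{-2}$ on $(-\infty,-\ell]$. Moreover $F_n$ vanishes to the left of $-s$, because $M_n\ge-\kappa$ implies $X_n\ge-2\sqrt{sL}-L\ge-s$. With \eqref{gumbel}, this gives
$${\rm I}\le(1+s)s^{-2}+O(e^{-\ell})=O(L^{-1}).$$

\subsection{Estimate on {\rm II}}
Let $|x|\le\ell$. The first term on the right of \eqref{logF} is at least $e^{-\ell}/2$, so the second can be absorbed in the factor $1+O(L^{-1})$. Thus $-\log F_n(x)=e^{-x-d(x)}$, that is, $F_n(x)=\Lambda(x+d(x))$, where
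$$d(x)=\frac{(x-\ell)^2}{2L}+O\Big(\frac\ell L\Big)=\delta+O\Big((1+|x|)\frac\ell L\Big).$$
In particular $d(x)^2=O(\ell^4/L^2)=O(L^{-1})$. Taylor's formula and \eqref{gumbel} now give
$$R(x)=\big(d(x)-\delta\big)\Lambda'(x)+O\big(d(x)^2e^{-|x|}\big)=O\Big((1+|x|)e^{-|x|}\frac\ell L\Big).$$
Therefore ${\rm II}=O(\ell/L)$.

\subsection{Estimate on {\rm III}}
For $x\ge\ell$ the fraction in \eqref{logF} is at most $1$, so
$$0\le1-F_n(x)\le-\log F_n(x)=O\big(e^{-x}+s^{-1}e^{-(x-\ell)/\sqrt L}\big).$$
By \eqref{gumbel}, $R=(1-\Lambda)-(1-F_n)-\delta\Lambda'$ obeys the same $O$-bound. Hence
$${\rm III}=O\big(e^{-\ell}+s^{-1}\sqrt L\big)=O(L^{-1}).$$

\medskip
This proves \eqref{key}. Since $\Lambda'$ is a probability density and $\ell=\log L+O(1)$, we obtain from \eqref{w1}, \eqref{key} and the triangle inequality that
$$W_1(\mathcal L(X_n),\Lambda)=\int_{\mathbb R}|\delta\Lambda'+R|=\delta+O\Big(\frac\ell L\Big)=\frac{(\log L)^2}{2L}+O\Big(\frac{\log L}L\Big).$$
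As $L=\log s_n$, this is Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{main2}}\label{sec4}

We have $\sup_x\Lambda'(x)=\sup_{w>0}we^{-w}=1/e$. The bound on $\sup|R|$ contained in \eqref{key} therefore gives
$$\sup_{x\in\mathbb R}|F_n(x)-\Lambda(x)|=\frac\delta e+O\Big(\frac\ell L\Big)=\frac{(\log L)^2}{2eL}+O\Big(\frac{\log L}L\Big),$$
which is Theorem \ref{main2}. \qed

\end{document}
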